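\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ko}{K^{\circ}}
\newcommand{\eps}{\varepsilon}

\title{Stationarity Suffices for Minimum Time Laps and Runs From Rest Around a Planar Convex Obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point moves in the plane outside one compact convex obstacle, with a bound on the magnitude of its acceleration and possibly on its speed. It either runs periodic laps, or starts from rest and runs to a given point, where it must stop or may arrive with any velocity. Although the problem is not convex, we prove that Pontryagin's conditions have exactly one solution in each nonconstant homotopy class, and that this solution is the unique fastest path in the class. We deduce that the baserunner's problem of Carozza, Johnson and Morgan has a unique solution, and that its time is between $16.56$ and $16.65$ seconds. An example shows that with three convex obstacles a stationary path need not be even locally minimizing.
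\end{abstract}

\begin{keywords}
minimal time paths, bounded acceleration, state constraints, sufficient conditions, racing line
\end{keywords}

\begin{AMS}
49K15, 49N15, 52A10, 70Q05
\end{AMS}

\section{Introduction}

We ask when a trajectory with $|x''|\le1$ that satisfies Pontryagin's conditions is in fact the fastest one. The question is studied here for motion around a convex obstacle in the plane, such as a runner rounding the bases or a vehicle lapping an infield.

Johnson \cite{johnson} reduces the computation of stationary paths between two given states to a search in two parameters. He points out that stationarity does not imply optimality, even with no obstacle present. The same doubt attaches to the main application of his methods, the fastest path around a baseball diamond, which was found numerically by Carozza, Johnson and Morgan \cite{cjm}. We know of no earlier proof that this problem has only one solution.

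An obstacle makes the set of admissible paths nonconvex. If the geometric path is given, its best timing is a convex problem \cite{verscheure}. Turning problems for a runner with a speed limit and no obstacle are solved in \cite{reach,sharply}. With obstacles, there are approximation algorithms that require a safety margin \cite{donald}, and an exact algorithm for coordinatewise bounds in the plane \cite{canny}. Recent methods optimize shape and timing together by biconvex iteration \cite{marcucci,werner} or semidefinite relaxation \cite{yang}, without a guarantee of reaching the optimum. The closest results in spirit concern paths made of cubic arcs: Scherer's uniqueness theorem for certain spline curves with free knots \cite{scherer}, and the description by Kamm, Terpin and D'Andrea \cite{kamm} of the optimal motion of two robots, where the obstacle is round.

This work makes three contributions. First, for one convex obstacle in the plane, and for laps or runs from rest, we show that each nonconstant homotopy class contains exactly one stationary path. The obstacle may have corners, the speed may be limited, and nothing is assumed about the number or nature of the contacts. Any method that finds a stationary path has therefore found the optimum of its class. Secondly, we prove uniqueness in the baserunner's problem, express its time as the maximum of a concave function of eight variables, and bound that time on both sides. Thirdly, we show that stationarity is not sufficient when there are three obstacles.

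\section{Stationary Paths}

Let $K\subset\R^2$ be compact and convex with nonempty interior $\Ko$, and let $0<V\le\infty$. A \emph{path} is a map $x:[0,T]\to\R^2\setminus\Ko$ whose velocity $v=x'$ is Lipschitz, with $|x''|\le1$ and $|v|\le V$. Given $p,q\notin K$, we consider three kinds of boundary conditions:
\begin{itemize}
\item[(R)] $x(0)=p$, $x(T)=q$, and $v(0)=v(T)=0$;
\item[(F)] $x(0)=p$, $x(T)=q$, $v(0)=0$, and $v(T)$ is free;
\item[(P)] $x$ and $v$ are periodic with period $T$.
\end{itemize}
In case (P) the path is a \emph{lap}. It is defined for all real $t$, and laps that differ by a time shift are identified. The \emph{class} of a path is its homotopy class in $\R^2\setminus\Ko$, with fixed endpoints in (R) and (F). It is determined by the total change of $\arg(x-k)$ for $k\in\Ko$. The class of a constant path is always excluded.

Let $C=\{t: x(t)\in K\}$ be the set of \emph{contact} times. The components of its complement are the \emph{free arcs}. If $t\in C$ and $v(t)\ne0$, the tangent line misses $\Ko$, so exactly one outer unit normal to $K$ at $x(t)$ is perpendicular to $v(t)$. Such a contact is \emph{left} or \emph{right} according to the side of the tangent line on which $K$ lies.

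\begin{definition}
A path is \emph{stationary} if there are $\R^2$-valued functions $\lambda,m$ of bounded variation, with $\lambda$ continuous, and finite measures $\gamma,\nu\ge0$ carried by $\{|v|=V\}$ and $C$ respectively, such that
\begin{align}
\lambda\cdot x''&=|\lambda|\quad\text{a.e.},\label{S1}\\
d\lambda&=-m\,dt+v\,d\gamma,\label{S2}\\
dm&=-n\,d\nu,\label{S3}\\
|\lambda|+m\cdot v&=1.\label{S4}
\end{align}
Here $n(t)$ is an outer unit normal to $K$ at $x(t)$ with $n\cdot v=0$, and with $n\cdot\lambda\ge0$ if $v(t)=0$. In case (F) we require $\lambda(T)=0$, and in case (P) everything is periodic.
\end{definition}

These are Pontryagin's conditions with state constraints. The condition at $v=0$ is automatic where $\partial K$ is smooth; it rules out bouncing off a corner. On a free arc $m$ is constant. If the speed limit is also inactive then $\lambda$ is affine, and (\ref{S1}) is the bilinear tangent law used in \cite{cjm,johnson}.

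We take $m$ right continuous and write
$$g=m\cdot v=1-|\lambda|.$$
Two consequences will be used often. Integrating $d(\lambda\cdot v)$ over $[0,T]$ and using (\ref{S4}) gives
\begin{equation}
T=2\int_0^T g\,dt-\int_0^T|v|^2d\gamma.\label{eqn:time}
\end{equation}
Also $\lambda'=0$ a.e.\ on $\{\lambda=0\}$. So if $\gamma'$ is the density of the absolutely continuous part of $\gamma$, then (\ref{S2}) and (\ref{S4}) give
\begin{equation}
m=\gamma'v\quad\text{and}\quad\gamma'>0\qquad\text{a.e.\ on }\{\lambda=0\}.\label{eqn:coast}
\end{equation}

\begin{theorem}\label{thm:main}
Under any of the conditions {\rm(R), (F), (P)}, each nonconstant class contains exactly one stationary path. It is strictly faster than every other path in the class. It never stops at an intermediate time, all its contacts are on the same side, and it turns only toward that side.
\end{theorem}

For example, a repeated stationary lap is stationary. So the fastest closed path that circles $K$ several times repeats the fastest single lap.

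For the baserunner's problem, put $B_0=B_4=(0,0)$, $B_1=(1,0)$, $B_2=(1,1)$, $B_3=(0,1)$. For vectors $\ell_0,\dots,\ell_3\in\R^2$ and $\ell_4=0$, put
\begin{equation}
N_i=\int_0^1|(1-s)\ell_{i-1}+s\ell_i|\,ds,\qquad c_i=(\ell_{i-1}-\ell_i)\cdot(B_i-B_{i-1}).\label{eqn:Nc}
\end{equation}

\begin{theorem}\label{thm:bases}
Consider all planar trajectories with $|y''|\le1$ that start from rest at $B_0$ and visit $B_1,B_2,B_3,B_4$ in order, with no obstacle, no speed limit, and free final velocity. Exactly one of them is fastest. It is the counterclockwise stationary path of type {\rm(F)} once around the triangle $B_1B_2B_3$. Its time is
\begin{equation}
T=\max\Big\{\,2\sum_{i=1}^4\sqrt{(1-N_i)c_i}\ :\ N_i\le1,\ c_i\ge0\Big\},\label{eqn:dual}
\end{equation}
and $5.52<T<5.55$.
\end{theorem}

The function maximized in (\ref{eqn:dual}) is concave, being a sum of geometric means of concave functions. With $90$ foot baselines and acceleration $10$ ft/s$^2$ as in \cite{cjm}, the time is $3T$ seconds. It rounds to $16.6$, slightly below the numerical estimate of about $16.7$ given there.

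Stationarity is defined in the same way for several disjoint convex obstacles.

\begin{proposition}\label{prop:three}
For $V=\infty$ there are three disjoint triangular obstacles and a stationary path of type {\rm(F)} that has strictly faster paths arbitrarily close to it.
\end{proposition}

The proof of Theorem \ref{thm:main} runs as follows. Section \ref{sec:nec} shows that a fastest path exists and is stationary. Section \ref{sec:geom} uses the convexity of $K$ to show that $g>0$ along every stationary path, so that $m$ rotates monotonically. In section \ref{sec:comp} the lines through $x(t)$ perpendicular to $m(t)$ serve as gates. Any competitor must cross them in order, at times $\varphi(t)$, and then it loses at least $\int g\,(\varphi'-1)^2/\varphi'\,dt$.

\section{Necessity}\label{sec:nec}

The following is proved by the separation method of Dubovitskii and Milyutin \cite{dm}. We give the details because $K$ may have corners.

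\begin{proposition}\label{prop:nec}
Each class contains a fastest path, and every fastest path is stationary.
\end{proposition}

\begin{proof}
A polygonal route with a stop at each corner shows that the class contains a path. Every path has $|v|\le T$, since $v$ vanishes initially or has mean zero. Its length is then at most $T^2$. Lengths in the class are bounded below, so $T$ is bounded away from zero. The Arzel\`a--Ascoli theorem now gives a fastest path $x$.

\emph{Variations.} Call a unit vector $n$ \emph{separating at $t$} if $n\cdot(x(t)-k)\ge0$ for all $k\in K$. For $t\in C$ with $v(t)\neq0$, let $Z(t)$ consist of the outer normal perpendicular to $v(t)$. For $t\in C$ with $v(t)=0$, let $Z(t)$ consist of all limits of vectors separating at times $t_j\to t$, $t_j\ne t$. The set $Z=\{(t,n):t\in C,\ n\in Z(t)\}$ is compact. Let $E=\{|v|=V\}$.

We claim that no $\eta\in W^{2,\infty}$ satisfying the homogeneous boundary conditions has
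\begin{equation}
\|x''+\eta''\|_\infty<1,\qquad v\cdot\eta'<0\text{ on }E,\qquad -n\cdot\eta(t)<0\text{ on }Z.\label{eqn:improve}
\end{equation}
Suppose one does. For small $\eps>0$, the curve $x+\eps\eta$ satisfies the acceleration and speed bounds strictly. We check that it avoids $K$ near each $t_0\in C$.

If $v(t_0)=0$, then $n\cdot\eta(t)>0$ for every $n$ separating at a nearby time $t\ne t_0$, and also for $t=t_0$, $n\in Z(t_0)$. This suffices. If $v(t_0)\ne0$, take an $X$ axis along $v(t_0)$ and a $Y$ axis pointing from a point of $\Ko$ to $x(t_0)$. Locally $K=\{Y\le f(X)\}$ and $x$ traces the graph of a $C^1$ function $F\ge f$. The gradient of $Y-F(X)$ at $x(t_0)$ is a positive multiple of $n$, so $Y>F(X)$ along $x+\eps\eta$ near $t_0$.

By compactness $x+\eps\eta$ avoids $K$ for small $\eps$. It lies in the same class and can be run slightly faster. This proves the claim.

\emph{Multipliers.} Apply the Hahn--Banach theorem to (\ref{eqn:improve}) in $L^\infty\times C(E)\times C(Z)$. We get a functional $\Lambda$ on $L^\infty$ and measures $\gamma,\tilde\nu\ge0$ on $E,Z$, not all zero, with $\Lambda(x'')\ge\|\Lambda\|$ and
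\begin{equation}
\Lambda(\eta'')+\int v\cdot\eta'\,d\gamma-\int n\cdot\eta\,d\tilde\nu=0\quad\text{for all }\eta.\label{eqn:mult}
\end{equation}
Project $n\,d\tilde\nu$ to the time axis and write the result as $n(t)\,d\nu$, where $n(t)$ is a unit vector in the convex cone spanned by $Z(t)$. Since $n\cdot(x(t)-k)>0$ on $Z$ for $k\in\Ko$, we have $\nu=0$ only if $\tilde\nu=0$.

Solve (\ref{S2}) and (\ref{S3}) for $\lambda$ and $m$. By (\ref{eqn:mult}), $\Lambda(\eta'')=\int\lambda\cdot\eta''$ whenever $\eta$ and $\eta'$ vanish at both ends. So $\Lambda$ differs from $\lambda$ by an affine function, which we absorb in the constants of integration. The remaining $\eta$ give periodicity in (P) and $\lambda(T+)=0$ in (F). The inequality $\Lambda(x'')\ge\|\Lambda\|$ is now (\ref{S1}).

At a time in $E$ the speed is maximal, so (\ref{S1}) forces $\lambda(t+)\cdot v\le0\le\lambda(t-)\cdot v$. The jump of $\lambda\cdot v$ is $V^2\gamma(\{t\})\ge0$. Hence $\gamma$ has no atoms, $\lambda$ is continuous, and $\lambda\cdot v=0$ on $E$.

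\emph{The Hamiltonian.} Let $H=|\lambda|+m\cdot v$. Since $n\cdot v=0$, we have $d(m\cdot v)=m\cdot x''dt$. On $\{\lambda\ne0\}$ the chain rule gives $d|\lambda|=-m\cdot x''dt$. On $\{\lambda=0\}$ both $d\lambda$ and $d|\lambda|$ vanish, because the derivative of a continuous function of bounded variation gives no mass to a level set. There $m=\gamma'v$ a.e., and $v\cdot x''=0$ a.e.\ on $E$, so $m\cdot x''=0$. Thus $H$ is constant.

Integrating $d(\lambda\cdot v)$ gives $HT=2\int|\lambda|\,dt+\int|v|^2d\gamma$. If this were zero, then $\lambda,\gamma,m,\nu$ would all vanish. So we may scale to $H=1$.

Finally, if $t_0\in C$ and $v(t_0)=0$, then $|\lambda(t_0)|=1$ and
\begin{equation}
x(t)=x(t_0)+\tfrac12(t-t_0)^2\lambda(t_0)+o((t-t_0)^2).\label{eqn:cusp}
\end{equation}
A vector separating at $t$ has $n\cdot(x(t)-x(t_0))\ge0$. Hence $n\cdot\lambda(t_0)\ge0$ on $Z(t_0)$.
\end{proof}

\section{Geometry}\label{sec:geom}

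Throughout this section $x$ is an arbitrary stationary path.

\subsection{Strips}

\begin{lemma}\label{lem:strip}
Suppose $\mu\cdot v>0$ on $(t_0,t_1)$ for a fixed vector $\mu$. The arc divides the strip $\Sigma=\{z:\mu\cdot x(t_0)<\mu\cdot z<\mu\cdot x(t_1)\}$ into a left and a right part. If some $t\in[t_0,t_1]$ is a left contact with $\mu\cdot v(t)>0$, then $\Ko\cap\Sigma$ lies in the left part. The same holds for right contacts.
\end{lemma}

\begin{proof}
The arc is a graph over the direction $\mu$. For $k\in\Ko\cap\Sigma$, the segment from $k$ to $x(t)$ lies in $\Ko\cap\Sigma$ except for its endpoint, so it does not cross the arc. It reaches $x(t)$ transversally from the left.
\end{proof}

\begin{lemma}\label{lem:normal}
Let $t_0<t_1$ be contact times. Suppose $x$ leaves $x(t_0)$ in the direction of the unit vector $e$, and $e\cdot v>0$ on $(t_0,t_1]$. Then $n(t_1)\cdot e\ge0$.
\end{lemma}

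\begin{proof}
Take $x(t_0)=0$ and $e=(1,0)$, and suppose $n(t_1)\cdot e<0$. Since $n(t_1)\cdot x(t_1)\ge0$, the second coordinates of $n(t_1)$ and $x(t_1)$ have the same strict sign, say positive. Then $K$ is below the tangent at $t_1$, and by Lemma \ref{lem:strip} the set $\Ko\cap\Sigma$ is below the arc.

Choose $k\in\Ko$ near $x(t_1)/2\in K$. The segment from $0$ to $k$ lies in $\Ko\cap\Sigma$ except for $0$, and has positive slope. The arc starts with slope zero, so the segment starts above it, a contradiction.
\end{proof}

\subsection{Positivity}

\begin{lemma}\label{lem:escape}
Let $t_0\in C$, and let $x$ leave $x(t_0)$ in the direction $e$. If $\lambda(t_0)\cdot e\ge0$ and $m(t_0+)\cdot e\le0$, then $\lambda\cdot e$ and $v\cdot e$ are nondecreasing, and $v\cdot e>0$, at all later times.
\end{lemma}

\begin{proof}
Consider the maximal interval after $t_0$ on which $v\cdot e>0$. There $m\cdot e\le0$, by Lemma \ref{lem:normal} and (\ref{S3}). So $\lambda\cdot e$ is nondecreasing by (\ref{S2}), and $\lambda\ne0$ a.e.\ by (\ref{eqn:coast}). Hence $x''\cdot e=\lambda\cdot e/|\lambda|\ge0$ a.e., and $v\cdot e$ cannot return to zero.
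\end{proof}

This conclusion is impossible for a path that ends at rest or is periodic. In case (F) it is impossible if $\lambda(t_0)\cdot e>0$. Reversing time preserves (\ref{S1})--(\ref{S4}) and changes the signs of $v$ and $m$. The reversed path always ends at rest or is periodic, so it never satisfies the hypotheses of Lemma \ref{lem:escape}.

\begin{proposition}\label{prop:pos}
We have $g>0$ for $0<t<T$, and for all $t$ in case {\rm(P)}.
\end{proposition}

\begin{proof}
First let $t_0\in C$, and suppose $v(t_0)=0$. By (\ref{eqn:cusp}), both the path and its reversal leave $x(t_0)$ in the direction $e=\lambda(t_0)$. Since $n\cdot e\ge0$, we have $m(t_0+)\cdot e\le m(t_0-)\cdot e$. So $m(t_0+)\cdot e\le0$ or $-m(t_0-)\cdot e\le0$. Lemma \ref{lem:escape} applies to the path or to its reversal, with $\lambda\cdot e=1$, which is impossible.

Next suppose $v(t_0)\ne0$ and $g(t_0)\le0$. Then $m(t_0\pm)\cdot e\le0$ for $e=v(t_0)/|v(t_0)|$. If $\lambda(t_0)\cdot e>0$ the lemma applies to the path, and otherwise it applies to the reversal with $-e$. Both are impossible. Hence $g>0$ on $C$.

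Now consider a free arc. It is bounded, since a lap with $C$ empty would have $\int g\,dt=0$, contrary to (\ref{eqn:time}). Its constant $m$ is nonzero, because $g>0$ on $C$, or by (\ref{eqn:time}) if $C$ is empty. At both of its ends $g\ge0$.

If $g\le0$ somewhere inside the arc, then $g$ has an interior minimum with $g(t_0)\le0$. Near $t_0$ we have $\lambda\ne0$ and $g'=m\cdot\lambda/|\lambda|$, so $m\cdot\lambda(t_0)=0$. For $t>t_0$ we have $g(t)\le|m|(t-t_0)$, and $\gamma$ has no atoms. Thus
$$m\cdot\lambda(t)=-|m|^2(t-t_0)+\int_{t_0}^tg\,d\gamma\le-|m|^2(t-t_0)+o(t-t_0).$$
So $g$ strictly decreases just after $t_0$, a contradiction.
\end{proof}

\subsection{Turning}

By Proposition \ref{prop:pos}, every contact is left or right. Each kind forms a closed set. If both kinds occurred, some free arc would join a left contact to a right one. Apply Lemma \ref{lem:strip} to it with $\mu=m$. The set $\Ko\cap\Sigma$ is nonempty, since the chord of the arc lies in $K$, and it would lie on both sides of the arc. So only one kind occurs. \emph{After a reflection we assume that all contacts are left.}

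Let $J$ be counterclockwise rotation by $\pi/2$, so that $n=-Jv/|v|$ on $C$. We have $m\cdot v>0$, and this remains true along the segment $[m(t-),m(t+)]$ at a jump. Also
$$Jm\cdot dm=(g/|v|)\,d\nu\ge0.$$
So $-Jm$ has a nondecreasing argument $\psi(t)$, with jumps smaller than $\pi$. Put $r(\theta)=(\cos\theta,\sin\theta)$, so that $Jr(\psi)=m/|m|$. Let
$$\Gamma=\{(t,\theta):\psi(t-)\le\theta\le\psi(t+)\}$$
be the completed graph of $\psi$. It is a continuous curve, ordered by $t+\theta$. Note that
\begin{equation}
r(\theta)\cdot n(t)>0\qquad\text{for }(t,\theta)\in\Gamma,\ t\in C.\label{eqn:out}
\end{equation}
Let $\vartheta$ be the \emph{heading}, the continuous argument of $v$ with $0<\vartheta-\psi<\pi$. For a path $y$, let $A_y(k,s)$ denote a branch of $\arg(y(s)-k)$ that is continuous in $k\in\Ko$ and $s$.

\begin{lemma}\label{lem:branch}
If $C$ is nonempty, there is a branch with $|A_x(k,t)-\theta|<\pi$ for all $k\in\Ko$ and $(t,\theta)\in\Gamma$.
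\end{lemma}

\begin{proof}
The ray from $x(t)$ in the direction $r(\theta)$ misses $\Ko$. This follows from (\ref{eqn:out}) on $C$, from Lemma \ref{lem:strip} with $\mu=m$ inside free arcs, and by taking limits at $t=0,T$. So $A_x(k,t)-\theta$ is never an odd multiple of $\pi$ on the connected set $\Ko\times\Gamma$.
\end{proof}

\begin{lemma}\label{lem:left}
The heading is nondecreasing.
\end{lemma}

\begin{proof}
Let $\kappa=Jv\cdot\lambda$, and let $\alpha=\psi+\pi/2-\vartheta\in(-\pi/2,\pi/2)$ be the angle from $v$ to $m$. By (\ref{S1}) and (\ref{S2}), $d\kappa=-|v||m|\sin\alpha\,dt$.

On a maximal interval where $\kappa<0$, the heading strictly decreases, so $\alpha$ strictly increases. Such an interval is bounded, since $\alpha$ is periodic in case (P), and $\kappa$ vanishes at its ends. But $\kappa'$ can change sign there only from positive to negative, which is a contradiction. So $\vartheta'\ge0$ where $\lambda\ne0$. On $\{\lambda=0\}$, (\ref{eqn:coast}) gives $\alpha=0$ a.e., and hence $\vartheta'=\psi'\ge0$ a.e.
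\end{proof}

\section{Comparison}\label{sec:comp}

Let $x$ be stationary with time $T$. Let $y$ be a trajectory with time $S$ and the same boundary conditions, with $|y''|\le1$ and $|y'|\le V$. It need not avoid $\Ko$. A \emph{matching} is a nondecreasing function $\varphi$ such that
\begin{align}
m(t)\cdot\big(y(\varphi(t))-x(t)\big)&=0\quad\text{for all }t,\label{M1}\\
n(t)\cdot\big(y(\varphi(t))-x(t)\big)&\ge0\quad\text{for $\nu$-a.e.\ }t.\label{M2}
\end{align}
We require $\varphi(0)=0$ and $\varphi(T)=S$ in cases (R) and (F), and $\varphi(t+T)=\varphi(t)+S$ in case (P).

\subsection{The Time Lost}

The next inequality plays the part of the Weierstrass excess formula in the classical calculus of variations.

\begin{proposition}\label{prop:comp}
If there is a matching, then $\varphi'>0$ a.e.\ and
$$S-T\ge\int_0^Tg\,\frac{(\varphi'-1)^2}{\varphi'}\,dt.$$
If moreover $S=T$, then $y=x$.
\end{proposition}

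\begin{proof}
Put $u(t)=y'(\varphi(t))$. Differentiating (\ref{M1}) and using (\ref{S3}) and (\ref{M2}) gives, for a.e.\ $t$,
$$(m\cdot u)\,\varphi'-g=\nu'\,n\cdot(y\circ\varphi-x)\ge0.$$
Since $g>0$, it follows that $\varphi'>0$ and $m\cdot u\ge g/\varphi'$.

The acceleration bound gives $|du|\le d\varphi$. Integrate by parts, noting that $\lambda$ is continuous and the boundary terms vanish or cancel:
\begin{equation}
\int|\lambda|\,d\varphi\ge\int\lambda\cdot du=\int m\cdot u\,dt-\int u\cdot v\,d\gamma\ge\int\frac{g}{\varphi'}\,dt-\int|v|^2d\gamma.\label{eqn:chain}
\end{equation}
The last step uses $|u|\le V=|v|$ on the support of $\gamma$. By (\ref{S4}),
$$S=\int(|\lambda|+g)\,d\varphi\ge\int g\Big(\frac1{\varphi'}+\varphi'\Big)dt-\int|v|^2d\gamma.$$
Subtracting (\ref{eqn:time}) proves the inequality.

If $S=T$, then $\varphi'=1$ a.e., so $\varphi(t)=t$, after a time shift in case (P). Equality then holds throughout (\ref{eqn:chain}). The first equality gives $y''=x''$ a.e.\ on $\{\lambda\ne0\}$. The last gives $y'=v$ $\gamma$-a.e., hence a.e.\ on $\{\lambda=0\}$ by (\ref{eqn:coast}), and so $y''=x''$ a.e.\ there too.

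In cases (R) and (F) the initial conditions now give $y=x$. In case (P), $y-x$ is a constant perpendicular to every $m(t)$. These vectors span the plane. Otherwise, since the jumps of $\psi$ are smaller than $\pi$, they would all have one direction, and $m\cdot v>0$ would contradict periodicity. So $y=x$.
\end{proof}

\subsection{Crossing the Gates}

\begin{proposition}\label{prop:match}
If $y$ is a path in the class of $x$, there is a matching.
\end{proposition}

\begin{proof}
If $C$ is empty, $m$ is constant and $m\cdot x$ increases. Let $\varphi(t)$ be the first $s$ with $m\cdot y(s)=m\cdot x(t)$ for $t<T$, and put $\varphi(T)=S$.

Otherwise let $I=[a,b]$ run from the first contact to the last, with $I=\R$ in case (P). Let $\Gamma_I$ be the part of $\Gamma$ over $I$. Define a continuous map $\sigma:I\to K$ as follows. On $C$ put $\sigma=x$. On a free arc let $\sigma(t)$ be the point of its chord with $m\cdot\sigma(t)=m\cdot x(t)$. Fix $o\in\Ko$, and for small $\eps>0$ put $\sigma_\eps=(1-\eps)\sigma+\eps o\in\Ko$.

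Take $A_x$ from Lemma \ref{lem:branch}. In cases (R) and (F) take the branch $A_y$ that agrees with $A_x$ at both ends, which exists because the classes agree. In case (P) take any branch. For $\xi=(t,\theta)\in\Gamma_I$ define
$$F(\xi,s)=A_y(\sigma_\eps(t),s)-\theta.$$
If $F(\xi,s)=0$, then $y(s)$ is on the ray from $\sigma_\eps(t)$ in the direction $r(\theta)$.

\emph{Step 1: if $F(\xi_0,s)=0$, then $F(\xi,s)<0$ for $\xi$ just after $\xi_0$.} Write $\xi_0=(t_0,\theta_0)$ and $y(s)=\sigma_\eps(t_0)+\rho\,r(\theta_0)$ with $\rho>0$. Near $\xi_0$, the sign of $F$ is that of
$$Jr(\theta)\cdot\big(y(s)-\sigma_\eps(t)\big)=-\rho\sin(\theta-\theta_0)-(1-\eps)\,Jr(\theta)\cdot\big(\sigma(t)-\sigma(t_0)\big).$$
If $\theta_0<\psi(t_0+)$, then $t=t_0$ and $\theta>\theta_0$, so this is negative. Otherwise $t>t_0$, and it suffices to show that $Jr(\theta)\cdot(\sigma(t)-\sigma(t_0))>0$.

If the times just after $t_0$ belong to a free arc, this is $m\cdot(x(t)-x(t_0))/|m|>0$. If not, contacts accumulate at $t_0$ from the right. Then $\sigma(t)$ is a convex combination of points $x(t')$ with $t'>t_0$, and $t'\to t_0$ as $t\to t_0$. So the direction of $\sigma(t)-\sigma(t_0)$ tends to that of $v(t_0)$, and $Jr(\theta_0)\cdot v(t_0)>0$. This proves Step 1.

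By considering the last zero of $F(\cdot,s)$ before $\xi_2$, we conclude that
\begin{equation}
F(\xi_2,s)>0\ \text{ and }\ \xi_1<\xi_2\quad\Longrightarrow\quad F(\xi_1,s)>0.\label{eqn:order}
\end{equation}

\emph{Step 2: every ray is crossed.} In cases (R) and (F), the first point of $\Gamma_I$ is $\xi_a=(a,\psi(0))$. By Lemma \ref{lem:branch}, $|F(\xi_a,0)|<\pi$. Its sign is that of $m(0)\cdot(p-\sigma_\eps(a))$, which is negative for small $\eps$ because $m(0)\cdot(x(a)-p)=\int_0^ag\,dt>0$. Likewise $F(\xi_b,S)>0$ at the last point $\xi_b=(b,\psi(T))$. By (\ref{eqn:order}), $F(\xi,0)\le0<F(\xi,S)$ for all $\xi$.

In case (P), let $w\ne0$ be the winding number. By Lemma \ref{lem:branch}, $\psi$ gains $2\pi w$ in each period, so $w>0$. Hence $F(\xi,s)\to\pm\infty$ as $s\to\pm\infty$. This is uniform in $\eps$, since $|A_y(k,s)-A_y(o,s)|<\pi$ for $k\in\Ko$. Also $F$ is unchanged when $\xi$ and $s$ both advance by a period.

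\emph{Step 3: the matching.} Put $\Phi_\eps(\xi)=\inf\{s:F(\xi,s)>0\}$. By Step 2 this is finite and $F(\xi,\Phi_\eps(\xi))=0$. By (\ref{eqn:order}) it is nondecreasing. Helly's selection theorem gives a nondecreasing pointwise limit $\Phi$ along a sequence $\eps\to0$, and
$$y(\Phi(t,\theta))\in\sigma(t)+[0,\infty)\,r(\theta).$$
For $t\in I$ put $\varphi(t)=\Phi(t,\psi(t+))$. Then (\ref{M1}) holds by the definition of $\sigma$, and (\ref{M2}) holds by (\ref{eqn:out}). This finishes case (P).

In the other cases, for $t<a$ let $\varphi(t)$ be the first $s$ with $m(0)\cdot y(s)=m(0)\cdot x(t)$. By the intermediate value theorem it exists, increases with $t$, and is at most $\Phi(\xi_a)$. For $b<t<T$ let $\varphi(t)$ be the first $s\ge\varphi(b)$ with $m(T)\cdot y(s)=m(T)\cdot x(t)$. Put $\varphi(T)=S$.
\end{proof}

\emph{Proof of Theorem \ref{thm:main}.} Each class contains a stationary path by Proposition \ref{prop:nec}. By Propositions \ref{prop:comp} and \ref{prop:match}, a stationary path is strictly faster than every other path in its class, so there is only one. The remaining assertions were proved in section \ref{sec:geom}. \endproof

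\section{Running the Bases}

\subsection{Bounds on Time}

Let $y$ start from rest and visit $B_0,\dots,B_4$ with leg times $h_i$. Let $\ell(t)$ interpolate $\ell_0,\dots,\ell_4$ linearly between the visits. Integration by parts gives
$$\sum h_iN_i=\int|\ell|\,dt\ge\int\ell\cdot y''\,dt=\sum c_i/h_i.$$
So if all $N_i\le1$ and $c_i\ge0$, then
\begin{equation}
\sum h_i\ge\sum\big((1-N_i)h_i+c_i/h_i\big)\ge2\sum\sqrt{(1-N_i)c_i}.\label{eqn:weak}
\end{equation}

\begin{lemma}\label{lem:low}
A trajectory from rest at $B_0$ with $|y''|\le1$ that visits $B_1$, a point $(z,z)$ with $z\ge1$, $B_3$, and $B_0$, in this order, takes time greater than $5.52$.
\end{lemma}

\begin{proof}
Use (\ref{eqn:weak}) with $(z,z)$ in place of $B_2$, and with
$$\ell_0=(.90,-.43),\quad\ell_1=(-.53,.55),\quad\ell_2=(-.35,-.35),\quad\ell_3=(.61,-.60).$$
The $c_i$ are $1.43$, $.90+.72(z-1)$, $.96+.71(z-1)$, and $.60$. The $N_i$ are computed from
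$$\int\sqrt{b^2+\tau^2}\,d\tau=\tfrac12\big(\tau\sqrt{b^2+\tau^2}+b^2\operatorname{arcsinh}(\tau/b)\big),$$
and are less than $.482$, $.514$, $.555$, and $.428$. The bound (\ref{eqn:weak}) then exceeds $5.522$.
\end{proof}

\begin{lemma}\label{lem:up}
Starting from rest at $B_0$ with $|y''|\le1$, one can visit $B_1,B_2,B_3,B_0$ in time less than $5.55$, and $B_1,B_3,B_0$ in time less than $5.50$.
\end{lemma}

\begin{proof}
Each row below lists the velocities on one leg, in thousandths, at times spaced $1/\beta$ apart. The acceleration is constant between these times.
$$
\begin{array}{c|c|l}
\text{leg}&\beta&\text{velocities}\\ \hline
B_0B_1&4.7685&(0,0),\ (192,-82),\ (388,-154),\ (590,-207),\ (799,-209),\\
&&(929,-45),\ (854,150),\ (726,315),\ (581,464)\\
B_1B_2&2.929&(581,464),\ (320,684),\ (16,839),\ (-325,848),\ (-603,652)\\
B_2B_3&2.7045&(-603,652),\ (-813,349),\ (-790,-20),\\
&&(-615,-345),\ (-370,-620)\\
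B_3B_0&0.975&(-370,-620),\ (370,-1330)\\ \hline
B_0B_1&1.06&(0,0),\ (910,-230),\ (300,460)\\
B_1B_3&0.86&(300,460),\ (-810,770),\ (-400,-280)\\
B_3B_0&0.78&(-400,-280),\ (400,-1280)
\end{array}
$$
On each leg the trapezoidal sum of the velocities is exactly $\beta$ times the required displacement, and consecutive velocities differ in norm by at most $1/\beta$. The total times are
$$\tfrac8{4.7685}+\tfrac4{2.929}+\tfrac4{2.7045}+\tfrac1{0.975}<5.549,\qquad\tfrac2{1.06}+\tfrac2{0.86}+\tfrac1{0.78}<5.495.$$
\end{proof}

\subsection{Touching Every Base}

We now prove Theorem \ref{thm:bases}. Let $K$ be the triangle $B_1B_2B_3$, let $V=\infty$, and let $x$ be the stationary path of type (F) from $B_0$ to $B_0$ that circles $K$ once counterclockwise. It touches $K$, since otherwise $\int g\,dt=0$. Its contacts are left, since otherwise Lemma \ref{lem:branch} would fail for its mirror image, along which $A_x$ falls by $2\pi$.

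If $x$ touches an edge between two vertices, then by Lemma \ref{lem:left} it runs along the whole edge. There $\lambda$ and $m$ are parallel to the edge, so $\nu=0$. Hence $\nu$ is carried by the finitely many times at which $x$ is at a vertex. These times cut $x$ into arcs with $m$ constant. Consecutive vertices are distinct because $m\cdot v>0$. With $K$ on the left, the possible headings at $B_1,B_2,B_3$ are, modulo $360^\circ$,
\begin{equation}
[-45^\circ,90^\circ],\qquad[90^\circ,180^\circ],\qquad[180^\circ,315^\circ].\label{eqn:head}
\end{equation}

\emph{The first and last arcs turn through less than $90^\circ$.} On the first arc $Jm\cdot\lambda$ is constant and $v(0)=0$, so $Jm\cdot v$ does not change sign. The initial direction $\lambda(0)$ has $m\cdot\lambda(0)>0$, because $|\lambda|$ drops below $1$. On the last arc $\lambda=(T-t)m$, so $Jm\cdot v$ is constant. In both cases the claim follows from $m\cdot v>0$.

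\emph{The first vertex is $B_1$ and the last is $B_3$.} The direction of the chord of the first arc is one of its headings. If the arc ended at $B_3$, its final heading would be in $[90^\circ,180^\circ)$, contrary to (\ref{eqn:head}). If it ended at $B_2$, its final heading would be in $[90^\circ,135^\circ)$, and all its headings would be in $(0^\circ,135^\circ)$. Lemma \ref{lem:strip} with $\mu=(0,1)$ would then put $\Ko$ to the left of the arc, which is false near $B_1$. The last arc is handled by reflecting in the diagonal and reversing direction.

\emph{The vertices come in order.} Take $k=(2/3,2/3)$, and normalize so that $A_x(k,\cdot)$ runs from $-135^\circ$ to $225^\circ$. Lemma \ref{lem:branch} gives $-180^\circ<\vartheta-A_x<360^\circ$. This forces $\vartheta(0+)\in(-90^\circ,0^\circ]$ and $\vartheta(T)\in[270^\circ,360^\circ)$. So from the first vertex to the last, the heading is nondecreasing within $[0^\circ,270^\circ]$. By (\ref{eqn:head}), the sequence of vertices is either $B_1,B_2,B_3$ or $B_1,B_3$.

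Now let $y$ be any trajectory from rest at $B_0$, with $|y''|\le1$, that visits the same sequence of vertices and ends at $B_0$. It may cross $K$. Let $t_i$ and $s_i$ be the visiting times of $x$ and $y$. For $t_{i-1}\le t<t_i$ let $\varphi(t)$ be the first $s\ge s_{i-1}$ with $m(t)\cdot y(s)=m(t)\cdot x(t)$, and put $\varphi(T)=S$. This is a matching, since $y(\varphi(t_i))=x(t_i)$. By Proposition \ref{prop:comp}, $x$ is the unique fastest such trajectory.

If the sequence were $B_1,B_3$, Lemma \ref{lem:up} would give $T<5.50$. But $A_x(k,\cdot)$ passes $45^\circ$ between these two vertices, so $x$ meets a point $(z,z)$ with $z\ge1$, and Lemma \ref{lem:low} gives $T>5.52$. Hence the sequence is $B_1,B_2,B_3$, and $x$ is the unique solution of the baserunner's problem. The same two lemmas give $5.52<T<5.55$.

Finally, take $\ell_i=\lambda(t_i)$. The integral of $g$ over leg $i$ is $h_i(1-N_i)=c_i/h_i>0$. By (\ref{eqn:time}), equality holds in (\ref{eqn:weak}), which proves (\ref{eqn:dual}). \endproof

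\section{Several Obstacles}

We prove Proposition \ref{prop:three}. Suppose $x$ starts from rest and consists of arcs of durations $h_i$ on which $m=-\lambda'$ is constant. Suppose also that (\ref{S1}) and (\ref{S4}) hold, with $\lambda$ continuous and $\lambda(T)=0$. Let $G_i$ be the integral of $g$ over arc $i$.

Let $y$ start from rest and pass through the same endpoints of arcs, with durations $\rho_ih_i$ and total time $S$. Parametrize corresponding arcs by $s\in[0,1]$, proportionally to time. Integration by parts gives $\sum\rho_ih_i\int_0^1\lambda\cdot y''ds=\sum G_i/\rho_i$ and $T=2\sum G_i$. Hence
\begin{equation}
S-T=\sum E_i,\qquad E_i=\rho_ih_i\int_0^1(|\lambda|-\lambda\cdot y'')\,ds+G_i\frac{(\rho_i-1)^2}{\rho_i}.\label{eqn:excess}
\end{equation}

\subsection{The Path}

We build four arcs, depending on a small $\eps$ and a large $L$. The third is bang-bang, with
$$\lambda=(0,3-t/\eps),\qquad v=(1,\eps(1-|\lambda|)),\qquad0\le t\le h_3=4\eps.$$
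Its displacement is $d=(4\eps,-\eps^2)$, and $G_3=-\eps<0$. The fourth arc has duration $L$ and acceleration $(0,-1)$, with $\lambda$ going linearly from $(0,-1)$ to $0$.

For the second arc, continue backward from $t=0$ with $m=(-2-200\eps,-100)$ and $x''=\lambda/|\lambda|$. This preserves (\ref{S4}). For $-.04\le t\le0$ the velocity is within $.05$ of $(1,0)$, while $\lambda$ runs from about $(-.08,-1)$ to $(0,3)$. So at some time near $-.03$ we have $\lambda=-c\,e$, where $e=v/|v|$ and $0<c<1$. The second arc starts at that time, with some speed $s_0$.

The first arc is a straight run from rest in the direction $e$, with $m=(1-c)e/s_0$ and $\lambda$ going from $e$ to $-ce$. It ends with speed $s_0$.

The whole path is a graph over the horizontal axis. By (\ref{S4}), the jump of $m$ at each of the three junctions is perpendicular to $v$. At each junction place a small triangle with a vertex there, lying otherwise strictly on the side of the tangent line to which the jump points. Then $x$ is stationary. Any $C^1$-close trajectory through the same junctions also avoids the interiors of the triangles.

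\subsection{A Faster Path}

Let $\delta$ be small. On the third arc take
$$\rho_3=1+\delta,\qquad y''=\big(\delta b(s),\ \pm\sqrt{1-\delta^2b(s)^2}\big),$$
with the sign of the vertical acceleration of $x$. Here $b$ is bounded and
$$h_3\int_0^1(1-s)\,b\,ds=-1,\qquad h_3\int_0^1|\lambda|\,b^2ds<\eps.$$
Such a $b$ exists: take a truncated multiple of $(1-s)/|\lambda|$, noting that $\int(1-s)^2/|\lambda|\,ds$ diverges at the switch $s=3/4$. Then
$$E_3\le-\tfrac12\eps\delta^2+o(\delta^2).$$
The displacement $d$ determines the initial velocity $d/(\rho_3h_3)-\rho_3h_3\int(1-s)y''ds$. Its derivative at $\delta=0$ is $v(0)-2d/h_3+(1,0)=(0,-3\eps/2)$.

Leave the first arc unchanged. On the second arc, vary the duration and the direction of the unit acceleration. The map to the final position and velocity is a submersion. Indeed, $\lambda$ runs along a line missing the origin, so the only affine functions everywhere parallel to $\lambda$ are its multiples. A covector annihilating all changes of direction is therefore a multiple of the final $(m,\lambda)$, and by (\ref{S4}) this does not annihilate a change of duration.

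These arcs stay in a compact family of such arcs as $\eps\to0$. So the new final velocity is attained, at the same final position, by changes of direction and duration of size $O(\eps|\delta|)+o(\delta)$. Hence $E_2\le C\eps^2\delta^2+o(\delta^2)$, with $C$ independent of $\eps$.

On the fourth arc the initial velocity has changed by $O(\delta)$. Reach the same endpoint with a constant unit acceleration, by solving $|(L,-L^2/2)-hu|=h^2/2$ for the duration $h$, where $u$ is the new initial velocity. To first order, the acceleration and $\rho_4$ change by $O(\delta/L)$. Hence $E_4\le C_\eps\delta^2/L+o(\delta^2)$.

Choose $\eps$ small and then $L$ large. By (\ref{eqn:excess}), $S<T$ for all small $\delta\ne0$. \endproof

\section{Conclusion}

For laps and runs from rest around one convex obstacle in the plane, a stationary path is the unique fastest path in its class, with or without a speed limit. This settles uniqueness in the baserunner's problem and determines its time to the nearest tenth of a second.

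Sufficiency fails for three convex obstacles. We have not decided the case of two, or of a convex infield enclosed by a convex outer wall.

\begin{thebibliography}{99}

\bibitem{canny} J. Canny, A. Rege, and J. Reif, \emph{An exact algorithm for kinodynamic planning in the plane}, Discrete Comput. Geom., 6 (1991), pp. 461--484.

\bibitem{cjm} D. Carozza, S. Johnson, and F. Morgan, \emph{Baserunner's optimal path}, Math. Intelligencer, 32 (2010), pp. 10--15.

\bibitem{donald} B. Donald, P. Xavier, J. Canny, and J. Reif, \emph{Kinodynamic motion planning}, J. ACM, 40 (1993), pp. 1048--1066.

\bibitem{dm} A. Ya. Dubovitskii and A. A. Milyutin, \emph{Extremum problems in the presence of restrictions}, USSR Comput. Math. Math. Phys., 5 (1965), pp. 1--80.

\bibitem{johnson} S. D. Johnson, \emph{Computing minimum time paths with bounded acceleration}, arXiv:1310.5905, 2013.

\bibitem{kamm} J. Kamm, A. Terpin, and R. D'Andrea, \emph{A complete analytical characterization of optimal collision-free motion for two robots}, arXiv:2610.41558, 2026.

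\bibitem{marcucci} T. Marcucci, M. Halm, W. Yang, D. Lee, and A. D. Marchese, \emph{A biconvex method for minimum-time motion planning through sequences of convex sets}, arXiv:2504.18978, 2025.

\bibitem{scherer} K. Scherer, \emph{Uniqueness of best parametric interpolation by cubic spline curves}, Constr. Approx., 13 (1997), pp. 393--419.

\bibitem{verscheure} D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter, and M. Diehl, \emph{Time-optimal path tracking for robots: a convex optimization approach}, IEEE Trans. Automat. Control, 54 (2009), pp. 2318--2327.

\bibitem{werner} P. Werner, T. Marcucci, and D. Rus, \emph{Biconvex optimization for smooth minimum-time trajectories around convex obstacles}, arXiv:2608.02834, 2026.

\bibitem{yang} L. Yang, T. Marcucci, P. A. Parrilo, and R. Tedrake, \emph{A new semidefinite relaxation for linear and piecewise-affine optimal control with time scaling}, arXiv:2504.13170, 2025.

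\bibitem{reach} \emph{The reach of a runner with a speed limit: optimal turning, minimum time, and who reaches the ball first}, arXiv:2612.09696, 2026.

\bibitem{sharply} \emph{How sharply should a runner turn? Optimal control, a speed limit, and a hanging chain}, arXiv:2612.14869, 2026.

\end{thebibliography}

\end{document}
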